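# Limits of Offline Minimax Q-learning: Reward Signs and Convexity Decide the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Uehara, Kallus, Lee and Sun (2023) estimate the optimal or soft Q-function offline at rate $n^{-1/4}$ when two functions are realizable: the Q-function and a Lagrange multiplier. We determine how far this guarantee can be sharpened and extended. Under their assumptions, the optimal rate is $n^{-1/2}$. Their sign condition on rewards, which looks like a normalization, is essential. With rewards in $[-1,1]$ and effective horizon $H$, every algorithm needs more than $2^H$ samples, even with two-element classes, a large action gap, and constant coverage of all policies. Nonnegative costs are also exponentially hard. We then classify all monotone, translation-equivariant Bellman backups over all reward intervals with nonzero endpoints. The minimax exponent is $1/2$ for convex or concave backups with rewards of one sign, $1/3$ for policy evaluation with rewards of both signs, and $0$ otherwise.

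## 1 Introduction

In offline reinforcement learning (RL), good coverage and a realizable Q-function do not suffice for sample-efficient learning (Foster et al., 2022). The usual remedy is Bellman completeness. Uehara et al. (2023) found a lighter one. They minimize $\mathbb E[q^2]/2$ subject to the Bellman equation and require that a second class contain the Lagrange multiplier $l^\star$. Their estimators, MSQP for the soft Q-function and MQP for the optimal Q-function, have $L^2$-error $O(n^{-1/4})$. All their policy guarantees rest on this bound.

Their argument uses two structural facts: the backup (maximum or log-sum-exp) is convex, and the rewards are nonnegative, with a small margin in the soft case. They regard the reward condition as mild because rewards can be rescaled. We ask whether the exponent $1/4$ is optimal and whether either fact can be dropped. Table 1 gives the answer.

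**Table 1.** The minimax exponent $\kappa$ in the $L^2$-rate $n^{-\kappa}$, for rewards in $I=[R_{\min},R_{\max}]$. Exponent $0$ rules out polynomial sample complexity.

| Backup | $0\notin I$ | $R_{\min}=0$ | $R_{\max}=0$ | $R_{\min}<0<R_{\max}$ |
|---|---|---|---|---|
| Affine (policy evaluation) | $1/2$ | $1/2$ | $1/2$ | $1/3$ |
| Maximum or log-sum-exp | $1/2$ | $1/2$ | $0$ | $0$ |
| Any other convex or concave backup | $1/2$ | not classified | not classified | $0$ |
| Neither convex nor concave | $0$ | $0$ | $0$ | $0$ |

We make three contributions.

1. We show that the guarantees of MSQP and MQP cannot be extended to signed rewards by any algorithm, for either estimation or policy learning. The estimation guarantee also fails for nonnegative costs. Within the original assumptions, the exponent improves from $1/4$ to the optimal $1/2$.
2. We show that the same exponential barrier holds for *every* non-affine backup with signed rewards, and for *every* backup that is neither convex nor concave, whatever the rewards.
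3. We show that policy evaluation with signed rewards has the intermediate exponent $1/3$, with matching upper and lower bounds.

### 1.1 Related Works

**Lagrangian estimation.** Building on Zhan et al. (2022), Huang and Jiang (2022) obtain the rate $n^{-1/4}$ for policy evaluation, allowing signed multipliers, and ask about faster rates. Uehara et al. (2023) treat control. Liu et al. (2026) improve the regularized policy guarantee of the latter work from $\epsilon^{-4}$ to $\epsilon^{-2}$. They also prove a lower bound driven by small gaps and partial coverage. Our Theorem 3 has a large gap and all-policy coverage.

**Lower bounds without completeness.** Hiding a random subset in a large state space is the device of Foster et al. (2022). Jia et al. (2024) relate it to state aggregation and prove lower bounds exponential in the horizon. In both works, the learner has only a value class. A multiplier records where trajectories go, so it would normally reveal the hidden subset. Our constructions prevent this.

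**Reweighting and testing.** Occupancy weights stabilize Bellman equations in emphatic TD (Sutton et al., 2016) and in van der Laan and Kallus (2025a,b). The latter's results for control require accurate ratio estimates and a norm-interpolation condition. Our estimators combine this stability idea with pairwise comparisons (Xie and Jiang, 2021) and normalized residual tests (Zanette and Wainwright, 2022).

**General backups.** Our framework is a special case of that of Littman and Szepesvári (1996). For zero-sum games, Cui and Du (2022) show that covering the equilibrium is insufficient. Our lower bound for general backups holds when every policy is covered.

## 2 Preliminaries

Consider an MDP with a finite but arbitrarily large state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and discount $\gamma$. Put $H=(1-\gamma)^{-1}$. Rewards lie in $I=[R_{\min},R_{\max}]$, where $R_{\min}<R_{\max}$. We observe $n$ i.i.d. transitions $(s,a,r,s')$ with $(s,a)\sim P_b(s)\pi_b(a\mid s)$.

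A *backup* is a coordinatewise nondecreasing map $\Omega:\mathbb R^{\mathcal A}\to\mathbb R$ with $\Omega(0)=0$ and $\Omega(x+t\mathbf 1)=\Omega(x)+t$. The main examples are
$$\Omega_0(x)=\max_a x_a,\qquad \Omega_\alpha(x)=\alpha\ln\Big(|\mathcal A|^{-1}\sum_a e^{x_a/\alpha}\Big).$$
These are the backups of MQP and, for uniform $\pi_b$, of MSQP. Affine backups describe policy evaluation. The median of three numbers and the value of a $2\times2$ matrix game are backups that are neither convex nor concave.

Every backup is Lipschitz, and its gradient is a probability vector wherever it exists. Elsewhere, let $\nabla\Omega(x)$ be a fixed element of Clarke's generalized gradient. This is a subgradient for convex $\Omega$ and a supergradient for concave $\Omega$. Write $\Omega q(s)=\Omega(q(s,\cdot))$ and define
$$q^\star(s,a)=\mathbb E[r+\gamma\Omega q^\star(s')\mid s,a],\qquad \pi^\star(\cdot\mid s)=\nabla\Omega(q^\star(s,\cdot)).$$

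Let $d_{\pi,P_b}$ be the normalized discounted occupancy when the first state-action pair is drawn from $P_b$ and later actions follow $\pi$. Put
$$C^\star=\|d_{\pi^\star,P_b}/P_b\|_\infty,\qquad C_{\rm all}=\sup_\pi\|d_{\pi,P_b}/P_b\|_\infty .$$

**Assumption 1 (Partial coverage).** $C^\star<\infty$.

Let $P^\star$ be the state-action transition matrix of $\pi^\star$. The multiplier of Uehara et al. (2023) vanishes off the support of $P_b$ and solves
$$P_b\,l^\star=P_b\,q^\star+\gamma (P^\star)^\top(P_b\,l^\star).\tag{1}$$
Expanding the inverse gives $\|l^\star\|_\infty\le HC^\star\|q^\star\|_\infty$.

**Assumption 2 (Realizability).** We are given finite classes $\mathcal Q\ni q^\star$ and $\mathcal L\ni l^\star$. Rewards and members of $\mathcal Q$ are bounded in absolute value by $B_{\mathcal Q}$, and members of $\mathcal L$ by $B_{\mathcal L}$.

**Definition 1 (Minimax exponent).** Let $\Gamma=\max\{H,C^\star,B_{\mathcal Q},B_{\mathcal L},\ln(|\mathcal Q||\mathcal L|)\}$. The exponent $\kappa(\Omega,I)$ is the supremum of all $\kappa\ge0$ for which some estimator satisfies
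$$\|\hat q-q^\star\|_2\le \mathrm{Poly}(\Gamma)\,n^{-\kappa}$$
with probability at least $3/4$, for every $n$ and every instance satisfying Assumptions 1 and 2. The polynomial may depend on $\Omega$, $I$ and $\kappa$.

**Notation.** The norm $\|\cdot\|_2$ is that of $L^2(P_b)$, and $\mathbb E_n$ is the sample average. The letter $c$ denotes universal constants, and $0/0=0$. The temporal-difference error is $\xi_q=r+\gamma\Omega q(s')-q(s,a)$. Inside expectations, $\psi=\psi(s,a)$ and $\psi'=\psi(s',a')$ with $a'\sim\pi^\star(\cdot\mid s')$. In this notation, (1) reads
$$\mathbb E[l^\star(\psi-\gamma\psi')]=\mathbb E[q^\star\psi]\quad\text{for every }\psi.\tag{2}$$

## 3 Algorithms

Both algorithms discard candidates that violate a moment condition. Put $\Delta^2=\ln(20|\mathcal Q|^2|\mathcal L|^2/\delta)/n$. A function $Z(s,a,r,s')$ *passes* if
$$|\mathbb E_nZ|\le8\big(\Delta\sqrt{\mathbb E_nZ^2}+\|Z\|_\infty\Delta^2\big).$$
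If no candidate survives, the output is arbitrary.

### 3.1 Rewards of One Sign

Replacing $(r,\Omega(x))$ by $(-r,-\Omega(-x))$ negates $q^\star$ and $l^\star$ and exchanges convexity with concavity. We may therefore take $r\ge0$. Then $q^\star,l^\star\ge0$, so we replace all candidates by their positive parts. Let $\varsigma=1$ in the convex case and $\varsigma=-1$ in the concave case, and put $f_{p,q}=(\varsigma(p-q))_+$.

> **Algorithm 1.** The weights $u_{p,q}$ are specified in Theorem 1.
> 1. Keep $q\in\mathcal Q$ if $l\,u_{p,q}\,\xi_q$ passes for every $p\in\mathcal Q$ and $l\in\mathcal L$.
> 2. Return a survivor $\hat q$ that minimizes the maximum of $\mathbb E_n f_{\hat q,q}^2$ over survivors $q$.

### 3.2 Policy Evaluation with Signed Rewards

When $\Omega$ is affine, $\pi^\star$ is known, and we test (2) as well.

> **Algorithm 2.** Let $B=\max\{B_{\mathcal Q},B_{\mathcal L}\}$.
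> 1. Keep $(q,l)$ if, for every $(p,k)\in\mathcal Q\times\mathcal L$, the following three functions pass:
> $$Z_0=(l-k)\xi_q,\qquad Z_\psi=l\{\psi-\gamma\Omega\psi(s')\}-q\psi\quad\text{for }\psi\in\{q-p,\ B\operatorname{sign}(l-k)\}.$$
> 2. Return the first component of any survivor.

## 4 $L^2$-convergence Rates

Our sharpest bound uses the following condition, which is automatic in the original setting.

**Assumption 3.** There is a known $\bar t\ge0$ such that, at each state $s$, some $t(s)\in[0,\bar t]$ satisfies
$$0\le\sum_a\pi^\star(a\mid s)\frac{q^\star(s,a)}{1+t(s)q^\star(s,a)}-\Omega q^\star(s)\le R_{\min}.$$

**Lemma 1.** *Let $R_{\min}\ge0$. Assumption 3 holds with $\bar t=0$ for affine backups and for $\Omega_0$. It holds with $\bar t=0$ for log-sum-exp with reference policy $\pi_b$ under the condition $\alpha\ln\|\pi^\star/\pi_b\|_\infty\le R_{\min}$ of Uehara et al. (2023). For $\Omega_\alpha$ with $\alpha>0$, it always holds with $\bar t=|\mathcal A|^2/\alpha$.*

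**Theorem 1 (Rewards of one sign).** *Suppose Assumptions 1 and 2 hold and $R_{\min}\ge0$. The backup may vary with the state. With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

*(a) If the backups are convex, Assumption 3 holds, and $u_{p,q}=f_{p,q}/p+(B_{\mathcal Q}^{-1}+H\bar t)f_{p,q}$, then*
$$\|\hat q-q^\star\|_2\le c\,(1+B_{\mathcal Q}H\bar t)\,(B_{\mathcal Q}^2+B_{\mathcal Q}B_{\mathcal L})^{1/2}\,\Delta .$$

*(b) If the backups are all convex or all concave, $R_{\min}>0$, and $u_{p,q}=f_{p,q}$, then*
$$\|\hat q-q^\star\|_2\le cB_{\mathcal Q}B_{\mathcal L}\Delta/R_{\min}.$$

Under the assumptions of Uehara et al. (2023), we have $\bar t=0$. Part (a) is then their bound for MQP with $\Delta^{1/2}$ replaced by $\Delta$. The improvement costs no factor of $H$ or $C^\star$.

**Theorem 2 (Signed policy evaluation).** *Suppose $\Omega$ is affine and Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 2 satisfies*
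$$\|\hat q-q^\star\|_2\le cB\,(C^\star H\Delta^2)^{1/3}.$$

The cube root arises because the error in the multiplier is controlled in $L^1$, whereas the variance of $Z_0$ involves its $L^2$-norm. Theorem 6 shows that this loss is unavoidable.

## 5 Lower Bounds for Soft Q-functions and $Q^\star$-functions

A *family* is a set of instances satisfying Assumptions 1 and 2 that share a state space, a horizon $H$, a fully supported $P_b$ with uniform $\pi_b$, and classes with $|\mathcal Q|,|\mathcal L|\le2$. The learner may know the family. All our families have $B_{\mathcal Q}=O(H)$ and $B_{\mathcal L}=O(H^2)$.

A family *forces* a loss with $n$ samples if every algorithm suffers at least that loss, with probability at least $1/3$, on some member. The regret of a policy is its shortfall in unregularized discounted return from an initial distribution $\mu_0$.

**Theorem 3 (Signed rewards).** *Let $|\mathcal A|=2$ and $I=[-1,1]$. There are universal constants $c_1,c_2>0$ such that, for every integer $H\ge24$ and every $\alpha\in[0,c_1H]$, some family for $\Omega_\alpha$ has the following properties.*

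1. *$C_{\rm all}\le c_2$, and $\mu_0$ is a point mass with $\mu_0(s)\le8P_b(s)$.*
2. *The initial state has action gap at least $c_1H$. At every other state, the two actions are identical.*
3. *With $n\le2^H$ samples, the family forces $L^2$-error $c_1H$. It also forces regret $c_1H$.*

Both losses are a constant fraction of the entire range of values. The coverage, realizability and margin assumptions of Uehara et al. (2023) all hold. Only their condition on the rewards fails.

**Remark 1 (Why shifting rewards does not help).** Adding $t$ to every reward adds $tH$ to $q^\star$. By (1), it adds $tH^2d_{\pi^\star,P_b}/P_b$ to $l^\star$. The learner can shift $\mathcal Q$, but shifting $\mathcal L$ requires an unknown density ratio. Theorem 3 shows that no procedure avoids this.

**Theorem 4 (Nonnegative costs).** *Let $I=[-R,0]$ and $\alpha\ge0$. There are $c_1,c_2>0$, depending only on $(R,\alpha,|\mathcal A|)$, such that for every large integer $H$, some family for $\Omega_\alpha$ with $C^\star\le c_2$ forces $L^2$-error $c_1$ with $n\le2^{c_1H}$ samples.*

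Here the multiplier has one sign, but it vanishes on cost-free regions and carries no information there.

## 6 Lower Bounds for General Backups

**Theorem 5 (Both conditions are necessary).** *Suppose that either*

*(a) $\Omega$ is not affine and $R_{\min}<0<R_{\max}$, or*

*(b) $\Omega$ is neither convex nor concave.*

*There are $c_1,c_2>0$, depending only on $(\Omega,I)$, such that for every large integer $H$, some family with $C_{\rm all}\le c_2$ forces $L^2$-error $c_1$ with $n\le2^{c_1H}$ samples.*

No smoothness or homogeneity is assumed. In (b), the violations of convexity and concavity may be arbitrarily small and may occur at unrelated points.

**Theorem 6 (The cube root is necessary).** *Let $\Omega$ be affine, $[-R,R]\subset I$, and $n\ge2$. For every integer $H\ge\max\{24,\log_8n\}$, some family with $C_{\rm all}\le c_2|\mathcal A|$ forces $L^2$-error $c_1RHn^{-1/3}$ with $n$ samples. The constants $c_1,c_2>0$ are universal.*

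**Corollary 1 (Classification).** *The exponent $\kappa(\Omega,I)$ takes the values in Table 1.*

*Proof.* We always have $\kappa\le1/2$: take one state, $\gamma=0$, and two reward laws on $\{R_{\min},R_{\max}\}$ with probabilities $1/2\pm cn^{-1/2}$. Theorem 1, Lemma 1 and the sign change in Section 3.1 then give the entries $1/2$. Theorems 2 and 6 give the entry $1/3$, since Theorem 6 permits $\Gamma=O(\ln^2n)$. Theorems 4 and 5 give the zeros, since there $\Gamma=O(H^2)$. ∎

## 7 Conclusions

For the maximum and log-sum-exp, a realizable Q-function and multiplier give the rate $n^{-1/2}$ unless $R_{\min}<0\le R_{\max}$. In that case they give no polynomial guarantee. For general backups, convexity or concavity is necessary, and only affine backups tolerate signed rewards.

We have not classified the remaining convex or concave backups when zero is an endpoint of $I$. Our estimators enumerate candidates and are not claimed to be computationally efficient. As in the original work, the data are i.i.d. transitions rather than trajectories.

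## Appendix A. How to Hide Structure from the Multiplier

Equation (1) describes a flow. Each pair $(s,a)$ emits the signed amount $P_b(s,a)q^\star(s,a)$. This amount travels under $\pi^\star$ and is multiplied by $\gamma$ at each transition.

Each lower bound starts from two MDPs that differ only at rarely sampled states. We obtain coverage by adding hidden stopping states. The multiplier does not reveal them if they receive exactly their proportional share of the flow.

**Skeletons.** A *skeleton* is a pair of finite MDPs $M_\sigma$, $\sigma\in\{+,-\}$, with deterministic rewards that agree outside a set of *bottom states*. They share a fully supported $P_b$ with uniform $\pi_b$. Write $q_\sigma,l_\sigma,\pi_\sigma$ for their solutions and $v_\sigma=\Omega q_\sigma$. The flow from $s$ to $z$ is
$$\gamma\sum_aP_b(s,a)\,l_\sigma(s,a)\,P_\sigma(z\mid s,a).$$

A *chance state* is one whose actions are all identical. Some non-bottom chance states are designated *checkpoints*. Each checkpoint $z$ has a possibly empty set of *feeders*, which are chance states that are not checkpoints. Let $J_e$ be the flow from feeder $e$ to $z$, and let $N_z$ be the total flow into $z$ from all other states.

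Fix a rational $\theta\in(0,1/2]$. We call $M_\sigma$ *splittable* if each checkpoint $z$ has a probability distribution $\nu_z$, called its *stop law*, and numbers $t_e\in[0,1]$ such that
$$\theta\nu_z\le P(\cdot\mid z),\qquad \mathbb E_{\nu_z}v_\sigma=\mathbb E_{P(\cdot\mid z)}v_\sigma,\tag{3}$$
$$N_z+\sum_et_eJ_e=\theta\Big(N_z+\sum_eJ_e\Big).\tag{4}$$

**Lifts.** Replace each checkpoint by $L$ copies of equal mass, with $\theta L$ an integer. In the *plain lift*, transitions into $z$ land on a uniformly random copy, and every copy behaves like $z$.

In a *split lift*, $\theta L$ copies of each checkpoint are *stop copies* and the rest are *go copies*.

- Stop copies move according to $\nu_z$.
- Go copies move according to $(P(\cdot\mid z)-\theta\nu_z)/(1-\theta)$.
- A transition from feeder $e$ into $z$ lands on a stop copy with probability $t_e$, and otherwise on a go copy.
- Every other transition into $z$ lands on a stop copy.

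Within each type, the landing copy is uniform.

**Lemma 2 (Hiding).** *For each $\sigma$, take either the plain lift of $M_\sigma$ or, if $M_\sigma$ is splittable, all its split lifts.*

1. *Every lift of $M_\sigma$ has $q^\star=q_\sigma$ and $l^\star=l_\sigma$, extended to be constant over copies.*
2. *If the skeleton's two $n$-sample laws are within $1/4$ in total variation and $L\ge128n^2/\theta$, every test for $\sigma$ errs with probability at least $1/3$ on some lift.*

*Proof.* Part 1 is immediate for plain lifts. In a split lift, (3) gives both types the expected next value of $z$, so $q_\sigma$ solves the Bellman equation.

Now insert $l_\sigma$ into (1). The two types emit fractions $\theta$ and $1-\theta$ of the outflow of $z$, so together they send the same flows as $z$. By (4), they receive fractions $\theta$ and $1-\theta$ of its inflow. Each copy thus has $1/L$ of the inflow and $1/L$ of the mass, and (1) holds. Both equations have unique solutions, which proves part 1.

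For part 2, draw the stop sets uniformly and independently. After copy labels are erased, the data have the skeleton's law. Condition on these data and on the types of the at most $2n$ checkpoint occurrences. Some copy is repeated with probability at most $2n^2/(\theta L)$. Given no repetition, permutation symmetry makes the labels uniform among distinct tuples. The same statements hold for the plain lift.

The averaged split law is therefore within $4n^2/(\theta L)\le1/32$ of the plain law. The two hypotheses are within $1/4+2/32=5/16$, so any test has average error at least $11/32>1/3$. ∎

We take $\mathcal Q=\{q_+,q_-\}$ and $\mathcal L=\{l_+,l_-\}$. By the triangle inequality, the resulting family forces error $\|q_+-q_-\|_2/2$. We specify $P_b$ by unnormalized state weights and measure flows in the same units.

**Bounding coverage.** The occupancy of a state is at most the probability of ever visiting it. Hence
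$$\frac{d_{\pi,P_b}(s,a)}{P_b(s,a)}\le|\mathcal A|\,\frac{\Pr_\pi(\text{visit }s)}{P_b(s)}.\tag{5}$$
For a checkpoint copy, we evaluate the right side on the whole checkpoint. In a split lift this costs a factor $1/\theta$, since landings are uniform within types. If a trajectory visits the checkpoint at most twice, we also gain a factor $2/H$. These factors cancel up to a constant when $\theta=1/H$.

## Appendix B. Proofs for Section 4

We work on the event of Lemma 3 in Appendix D, applied to all test functions and all $f_{p,q}$. The true candidates survive, because their test functions have mean zero.

### B.1 Proof of Lemma 1

Fix a state and let $x=q^\star(s,\cdot)\ge0$. At $t=0$, the expression in Assumption 3 is zero for affine backups and the maximum. For log-sum-exp with reference $\pi_b$, it equals $\alpha\,\mathrm{KL}(\pi^\star\|\pi_b)$. This proves the claims with $\bar t=0$.

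For $\Omega_\alpha$, let $m=\max_ax_a$ and $\bar t=|\mathcal A|^2/\alpha$. By continuity, it suffices to show that the expression is nonpositive at $t=\bar t$.

If $\bar tm\ge|\mathcal A|$, the sum is at most $1/\bar t\le m/|\mathcal A|\le\Omega_\alpha(x)$, by Jensen's inequality.

Otherwise, consider a maximizing action, which has probability at least $1/|\mathcal A|$. Raising $t$ from $0$ to $\bar t$ lowers its term by at least
$$\frac{\bar tm^2}{|\mathcal A|(1+|\mathcal A|)}\ge\frac{m^2}{2\alpha}.$$
The value at $t=0$ is $\alpha\int_0^1\tau\operatorname{Var}_\tau(x_a/\alpha)\,d\tau\le m^2/(8\alpha)$, where the variance is under the law proportional to $e^{\tau x_a/\alpha}$. ∎

### B.2 Proof of Theorem 1

Write $B=B_{\mathcal Q}$, $p=q^\star$ and $l=l^\star$. Fix a survivor $q$, and put $f=f_{p,q}$, $u=u_{p,q}$ and $Z=\varsigma lu\xi_q$.

**Step 1: Linearize on one side.** By convexity or concavity,
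$$W:=\gamma\{\mathbb E_{a'}f'-\varsigma(\Omega p-\Omega q)(s')\}\in[0,2B].$$
On $\{f>0\}$ we have $\varsigma\xi_q=\varsigma\xi_p+\mathbb E_{a'}[f-\gamma f']+W$. The weight $u$ vanishes elsewhere, and $\mathbb E[\xi_p\mid s,a]=0$. Thus
$$\mathbb EZ=\mathbb E[lu(f-\gamma f')]+\mathbb E[luW].\tag{6}$$
Expanding the square and applying (2) to $\psi=f^2$ gives
$$2\mathbb E[lf(f-\gamma f')]=\mathbb E[l(f-\gamma f')^2]+\mathbb E[pf^2]+\gamma(1-\gamma)\mathbb E[lf'^2].\tag{7}$$

**Step 2: Bound $f$ in case (b).** Since $p\ge R_{\min}$, (6) and (7) give $2\mathbb EZ\ge R_{\min}\|f\|_2^2$. Also $|\xi_q|\le2B$, so $\mathbb EZ^2\le4B^2B_{\mathcal L}^2\|f\|_2^2$ and $\|Z\|_\infty\le2B^2B_{\mathcal L}$. Because $Z$ passes,
$$R_{\min}\|f\|_2^2\le c\big(BB_{\mathcal L}\Delta\|f\|_2+B^2B_{\mathcal L}\Delta^2\big).$$
Equation (1) implies $B_{\mathcal L}\ge R_{\min}$. Hence $\|f\|_2\le cBB_{\mathcal L}\Delta/R_{\min}$.

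**Step 3: Bound the mean in case (a).** We use the relative error $g=f/p\in[0,1]$, as in a Doob transform. Then $g\le u\le\Theta g$, where $\Theta=2+BH\bar t$. Put
$$\chi=\frac1{1+t(s')p'},\qquad \rho=r-\gamma\{\mathbb E_{a'}[\chi p']-\Omega p(s')\}.$$
Assumption 3 gives $\rho\in[0,B]$. Since $\xi_p=\rho+\mathbb E_{a'}[\gamma\chi p'-p]$, we have $\mathbb E[p-\gamma\chi p'\mid s,a]=\mathbb E[\rho\mid s,a]$. Direct expansion gives
$$2g(f-\gamma f')=\frac{\gamma p'(\chi g-g')^2}{\chi}+(pg^2-\gamma p'g'^2)+g^2(p-\gamma\chi p')-\gamma t(s')f'^2 .$$

Multiply by $l$ and take expectations. By (2), the second term contributes $\|f\|_2^2$. Now add $B^{-1}+H\bar t$ times (7), whose last term absorbs the negative term above. With (6), this yields
$$2\mathbb EZ\ge\|f\|_2^2+A,\qquad A:=\mathbb E\Big[l\Big\{\frac{\gamma p'(\chi g-g')^2}{\chi}+g^2\rho+\frac{(f-\gamma f')^2}{B}+2uW\Big\}\Big].\tag{8}$$

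**Step 4: Bound the variance in case (a).** The decompositions of $\xi_q$ and $\xi_p$ give
$$g\xi_q=\mathbb E_{a'}\big[\gamma p'(\chi g-g')+g\rho-(1-g)(f-\gamma f')+gW\big].$$
The square of each summand is at most $B$ times the corresponding summand in $A$. Hence $\mathbb E[lg^2\xi_q^2]\le4BA\le8B\,\mathbb EZ$, and
$$\mathbb EZ^2\le8\Theta^2BB_{\mathcal L}\,\mathbb EZ,\qquad \|Z\|_\infty\le2\Theta BB_{\mathcal L}.$$
Because $Z$ passes, $\mathbb EZ\le c\Theta^2BB_{\mathcal L}\Delta^2$. By (8), a bound of the same form holds for $\|f\|_2^2$.

**Step 5: Control the other side.** Let $\epsilon$ be the bound just proved on $\|f_{q^\star,q}\|_2$, which holds for every survivor $q$. Since $q^\star$ survives, the selection rule gives
$$\mathbb E_nf_{\hat q,q^\star}^2\le\max_{q\text{ survivor}}\mathbb E_nf_{q^\star,q}^2 .$$
Lemma 3 then gives $\|f_{\hat q,q^\star}\|_2^2\le c(\epsilon^2+B^2\Delta^2)$. Finally, $(\hat q-q^\star)^2=f_{\hat q,q^\star}^2+f_{q^\star,\hat q}^2$. ∎

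### B.3 Proof of Theorem 2

Fix a survivor $(q,l)$ and use its tests against $(p,k)=(q^\star,l^\star)$. Put $f=q-q^\star$, $h=l-l^\star$ and $e=\|f\|_2$. We may assume $C^\star H\Delta^2\le1$ and $e\ge B\Delta$, since otherwise the claim is immediate. The Bellman equation and (2) give
$$\mathbb EZ_0=-\mathbb E[h(f-\gamma f')],\qquad \mathbb EZ_\psi=\mathbb E[h(\psi-\gamma\psi')]-\mathbb E[f\psi].\tag{9}$$

For $\psi=B\operatorname{sign}h$, we obtain $B\{(1-\gamma)\mathbb E|h|-e\}\le\mathbb EZ_\psi\le cB^2\Delta$. Thus $\mathbb E|h|\le cHe$. As $|h|\le2B$ and $|\xi_q|\le3B$, it follows that $\mathbb EZ_0^2\le cB^3He$.

The time-one term of $d_{\pi^\star,P_b}$ shows that $\gamma(1-\gamma)\mathbb Ef'^2\le C^\star e^2$. Therefore $\mathbb EZ_f^2\le cB^2C^\star He^2$.

By (9), $e^2=-\mathbb EZ_0-\mathbb EZ_f$. Both functions pass and are bounded by $6B^2$, so
$$e^2\le c\big(\Delta\sqrt{B^3He}+\Delta B\sqrt{C^\star H}\,e\big).$$
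Hence $e\le cB\{(H\Delta^2)^{1/3}+(C^\star H\Delta^2)^{1/2}\}\le cB(C^\star H\Delta^2)^{1/3}$. ∎

## Appendix C. Proofs for Sections 5 and 6

### C.1 A Chain with Signed Rewards

Let $[-R,R]\subset I$ and $D=RH$. Two absorbing states $\top,\bot$ have rewards $R,-R$, and hence values $D,-D$. All other rewards are zero. For $|w|\le D$, *terminating with mean $w$* means moving to $\top$ with probability $(1+w/D)/2$ and otherwise to $\bot$.

Let $H\ge24$, $1\le K\le H$, $\theta=1/H$ and $\beta=\gamma(1-2\theta)$. Then $\beta^2\ge3/4$ and $\beta^{-K}\le55$. For $0<G\le D/4000$, put $g_k=G\beta^{1-k}$. Thus $g_k\le55G\le D/64$ for $k\le K+1$. The chain consists of the following chance states.

- For $1\le k\le K$, checkpoint $z_k$ moves to each of $\top,\bot$ with probability $\theta$, and otherwise to $z_{k+1}$.
- The bottom state $z_{K+1}$ terminates with mean $\sigma g_{K+1}/\gamma$.
- For $1\le k\le K$, feeders $e_k^+,e_k^-$ move to $z_k$ with probability $1/2$, and otherwise to $\top,\bot$ respectively.

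Give $z_k$ and $e_k^\pm$ weight $m_k=2^{-k}$ each, and give $\top,\bot$ weight $1$ each. Then $v_\sigma(z_k)=\sigma g_k$. The stop law at $z_k$ terminates with mean $\sigma g_k/\gamma$, which satisfies (3).

Write $N_k=N_{z_k}$ and $\bar\gamma=1+\gamma^2/2\le3/2$. The flows satisfy
$$J_k^\pm=\tfrac{\gamma^2}{4}m_k(\sigma g_k\pm D),\qquad N_{k+1}=\beta\,(N_k+\sigma\bar\gamma m_kg_k).\tag{10}$$
In particular, $J_k^+\ge m_kD/6$ and $J_k^-\le-m_kD/6$. We claim that (4) holds whenever
$$|N_k|\le m_kD/6\quad\text{for all }k\le K.\tag{11}$$
Indeed, $t^+J_k^++t^-J_k^-$ ranges over $[J_k^-,J_k^+]$ as $t^\pm$ range over $[0,1]$. This interval contains $-N_k$ and $J_k^++J_k^-$. It therefore contains $\theta(J_k^++J_k^-)-(1-\theta)N_k$, as (4) requires.

We will add at most three states of weight $1$. They are unreachable from the chain and enter it only through $z_1$ or the absorbing states. The total weight stays between $2$ and $8$.

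In a split lift, $z_k$ with $k\ge2$ is reachable only from states of index $k-1$ or $k$. Their total weight is at most $9m_k$. Each checkpoint is visited at most once, feeders have no predecessors, and all remaining states have weight at least $1/2$. By (5), and by comparing values at $z_1$,
$$C_{\rm all}\le c|\mathcal A|,\qquad \|q_+-q_-\|_2\ge G/2.\tag{12}$$

### C.2 Proof of Theorem 6

Use the chain with $K=\lceil\log_8n\rceil$ and $G=2^{-K}D/4000$. Since $N_1=0$, (10) gives $|N_k|\le\frac32\cdot55G\le2^{-K}D/6$. So (11) holds.

The two skeleton MDPs differ only at the bottom state, whose mass is at most $2^{-K}$. There the transition probabilities are $(1\pm\epsilon)/2$, with $\epsilon=g_{K+1}/(\gamma D)\le2^{-K}/64$. The $n$-sample KL divergence is therefore at most $3n2^{-K}\epsilon^2\le3/4096$.

By Pinsker's inequality, Lemma 2 applies. By (12), the forced error is at least $G/4\ge cRHn^{-1/3}$. ∎

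### C.3 Proof of Theorem 5(a)

We use one nonlinear backup to cancel the flow along the chain under both hypotheses at once. Take $K=H$.

**Step 1: Add a decision state.** Lemma 4 in Appendix D gives differentiability points $x^+,x^-$ with
$$\Xi:=\langle\nabla\Omega(x^+)-\nabla\Omega(x^-),\,x^+-x^-\rangle\ne0 .$$
Adding a constant to $x^+$ leaves $\Xi$ unchanged, so assume $x^+\ge x^-$. Set $G=4\max_\sigma\|x^\sigma\|_\infty$.

Add a state $s_0$. Action $a$ moves to $z_1$ with probability $p_a=(x_a^+-x_a^-)/(2\gamma G)\le1/2$. Otherwise it terminates with mean $(x_a^++x_a^-)/\{2\gamma(1-p_a)\}$. Then $q_\sigma(s_0,\cdot)=x^\sigma$. The entry probabilities $\tau_\sigma=\sum_a\pi_\sigma(a\mid s_0)p_a$ satisfy
$$\tau_+-\tau_-=\Xi/(2\gamma G)\ne0.$$

**Step 2: Prescribe both inflows.** Add two chance states that are not feeders. With probability $1/2$, the first moves to $s_0$ and the second moves to $z_1$. Otherwise they terminate with means $w_1$ and $w_2$, respectively. In $M_\sigma$,
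$$N_1=\tfrac{\gamma^2}{4}(\gamma\tau_\sigma w_1+w_2)+y_\sigma,$$
where
$$y_\sigma=\frac{\gamma}{|\mathcal A|}\sum_ap_ax_a^\sigma+\tfrac{\gamma^2}{4}\{\gamma\tau_\sigma\Omega(x^\sigma)+\sigma G\},\qquad |y_\sigma|\le G.$$
Because $\tau_+\ne\tau_-$, a single choice of $(w_1,w_2)$ achieves
$$N_1=-\frac{\sigma\bar\gamma}{G}\sum_{j=1}^Km_jg_j^2\qquad\text{for both }\sigma .$$
Consecutive terms $m_jg_j^2$ have ratio $(2\beta^2)^{-1}\le2/3$, so this target has magnitude at most $3G$. Solving the two linear equations gives $|w_i|\le cG^2/|\Xi|$. Since $|\Xi|\le G$, the requirements $|w_i|\le D$ and $G\le D/4000$ both hold once
$$D\ge c\,G^2/|\Xi|\tag{13}$$
for a large universal $c$. This is true for large $H$.

**Step 3: Check the cancellation.** By (10), $g_{k+1}N_{k+1}=g_kN_k+\sigma\bar\gamma m_kg_k^2$. Therefore
$$|N_k|=\frac{\bar\gamma}{g_k}\sum_{j=k}^Km_jg_j^2\le\tfrac92m_kg_k\le m_kD/6,$$
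which is (11). The bottom state has mass at most $2^{-H-2}$. For $n\le2^H$, the skeleton laws are thus within $1/4$. Lemma 2 and (12) give forced error $G/4$. ∎

### C.4 Proof of Theorem 3

In Section C.3, take $R=1$ and $x^\pm=(\pm G/4,0)$. Then $\Xi=(G/2)\tanh(G/(8\alpha))$, read as $G/2$ when $\alpha=0$. If $\alpha\le G/8$, then $\Xi\ge G/3$. So (13) holds with $G=8c_1H$ for a small universal $c_1$. This proves the coverage and estimation claims.

Let $\mu_0$ be the point mass at $s_0$. This state has mass at least $1/8$ and gap $G/4$. Every other state is a chance state, and $s_0$ is never revisited. A policy $\pi$ therefore has return $\sigma\pi(1\mid s_0)G/4$. If its regret is below $G/8$, comparing $\pi(1\mid s_0)$ with $1/2$ identifies $\sigma$. Lemma 2 completes the proof. ∎

### C.5 Proof of Theorem 4

Constants here may depend on $(R,\alpha,|\mathcal A|)$. Let $\top$ be absorbing, with reward $0$ and weight $1$, and let $\theta=1/H$. Rewards are zero unless specified.

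We use the plain lift of $M_-$ and the split lifts of $M_+$. There are no feeders, and every stop law is the point mass at $\top$. In both constructions, $v_+\equiv0$, and $q_+$ vanishes at every pair from which a checkpoint is reachable. Hence $N_z=0$, and (3) and (4) hold for $M_+$.

**Case 1: $\alpha=0$.** Let $K=H$ and $r_k=R\gamma^{4(K+1-k)}$. For $1\le k\le K$, use the following states, each of weight $2^{-k}$.

- At $s_k$, action $1$ moves to checkpoint $z_k$. Every other action earns $-r_k$ and moves to $\top$.
- The checkpoint $z_k$ moves to $\top$ with probability $\theta$, and otherwise to $s_{k+1}$.

The bottom state $s_{K+1}$ has weight $2^{-K-2}$. It earns $0$ in $M_+$ and $-R$ in $M_-$, and then moves to $\top$.

Backward induction gives $v_-(s_k)=-r_k$, because
$$q_-(s_k,1)=-\gamma^3r_{k+1}=-r_k/\gamma<-r_k.$$
So $\pi_-$ always exits. Under $\pi_-$, and under any policy in a split lift of $M_+$, the index rises by at most one. By (5), $C^\star=O(1)$.

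Finally, $r_1\ge R/256$, so $\|q_+-q_-\|_2$ is at least a positive constant. The bottom mass is at most $2^{-H-2}$, and Lemma 2 applies.

**Case 2: $\alpha>0$.** Let $m=|\mathcal A|$. Choose $\lambda>0$ so that $x=(-m\lambda,\lambda,\dots,\lambda)$ has $\Omega_\alpha(x)=0$. Such a $\lambda$ exists because $\Omega_\alpha(x)$ is negative for small $\lambda$ and positive for large $\lambda$.

Let $p$ be the first coordinate of $\nabla\Omega_\alpha(x)$. The quantity $\langle\nabla\Omega_\alpha(x),x\rangle$ is $\alpha$ times a nonzero KL divergence, so $pm<1-p$. Hence some $\Lambda>1$ satisfies
$$p\Lambda^m+(1-p)\Lambda^{-1}<1.\tag{14}$$

Let $K=\lfloor\varepsilon H\rfloor$ for a small constant $\varepsilon$, and let $s_0=\top$.

- At $s_k$, $1\le k\le K$, action $a$ moves to a checkpoint $z_{k,a}$. Put $j=k+m$ if $a=1$, and $j=k-1$ otherwise.
- The checkpoint $z_{k,a}$ moves to $\top$ with probability $\theta$. Otherwise it moves to $s_{j+1}$ with conditional probability $j(\gamma^{-3}-1)=O(\varepsilon)$, and to $s_j$ with the remaining probability.
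- The bottom states $s_k$, $K<k\le K+m+1$, are absorbing. Their reward is $0$ in $M_+$ and $-k\lambda/H\ge-R$ in $M_-$.

The states $s_k$ and $z_{k,a}$ have level $k$ and weight $\Lambda^{-k/2}$. The Bellman equations are solved by $q_+\equiv0$ and $v_-(s_k)=-k\lambda$, with $q_-(s_k,a)=-k\lambda+x_a$ for $1\le k\le K$.

For small $\varepsilon$, (14) makes $\Lambda^{\text{level}}$ a supermartingale along the successive states $s_k$ visited under $\pi_-$. Allowing for the first action, a trajectory from level $i$ visits level $k$ with probability at most $\min\{1,\Lambda^{i+m+1-k}\}$. Summing against $\Lambda^{-i/2}$ gives $O(\Lambda^{-k/2})$.

In a split lift of $M_+$, the level rises by at most $m+1$, and a trajectory makes at most two checkpoint visits. So (5) gives $C^\star=O(1)$ under both hypotheses. The separation $\|q_+-q_-\|_2$ is at least a positive constant, and the bottom mass is $O(\Lambda^{-K/2})$. Lemma 2 applies. ∎

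### C.6 Proof of Theorem 5(b)

Flows of one sign cannot cancel. Instead, we build a ladder whose values depend on its far end, although both policies move away from that end. Constants here may depend on $(\Omega,I)$.

**Step 1: Build a tree with a common drift.** Consider finite trees in which each internal node has one child per action. Each such node is labeled by differentiability points $(x^+,x^-)$ with $\Omega(x^\pm)=0$. The *$\sigma$-walk* chooses a child according to $\nabla\Omega(x^\sigma)$. A score $Y$ starts at $4T/3$ and changes by $(x_a^+-x_a^-)/2$ when child $a$ is chosen.

We claim that, for every $\eta\in(0,1)$, some $T$ and some tree satisfy
$$1\le Y\le2T-1\ \text{ at every leaf},\qquad \mathbb E_\sigma[Y\text{ at the final leaf}]\le\eta T\ \text{ for both }\sigma.\tag{15}$$

Lemma 4 supplies a label $A^0$ whose two gradients differ. It also supplies labels $A^\sigma$ at which $Y$ has negative drift under the $\sigma$-walk. Let $\zeta$ bound the increments of all three labels.

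Use $A^0$ for the first $T_0$ steps. For large $T_0$, the action frequencies yield a guess $\hat\sigma$ that is wrong with probability at most $\eta/8$ under either walk. From then on, use $A^{\hat\sigma}$. Stop when $Y$ leaves $[1+\zeta,2T-1-\zeta]$ or the depth reaches $T_1$. This ensures the first part of (15).

Given a correct guess, the later increments are i.i.d. and bounded, with negative mean. Their partial sums have an almost surely finite supremum and tend to $-\infty$. Choose $T$ large enough that no stop occurs within $T_0$ steps, that $1+\zeta\le\eta T/2$, and that an upper exit has conditional probability at most $\eta/16$. Then choose $T_1$ so that failure to exit has conditional probability at most $\eta/16$. It follows that
$$\mathbb E_\sigma Y\le1+\zeta+(\eta/4)\,2T\le\eta T.$$

Fix $\Lambda=1000$, $\eta=\Lambda^{-2}$, and such a tree. Let $S$ be its number of nodes.

**Step 2: Build the ladder.** Choose $[r_0-R,r_0+R]\subset I$ with $|r_0|\ge2R>0$. The absorbing states $\top,\bot$ earn $r_0\pm R$, and all other states earn $r_0$. In this step, we subtract $Hr_0$ from all values. The absorbing values are then $\pm D$, with $D=RH$, as in Section C.1.

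Let $K=\lfloor\varepsilon H\rfloor$. Below, $o(1)$ denotes terms that are arbitrarily small, uniformly in $k\le K$, when $\varepsilon$ is small and $H$ is large. We arrange that $v_\sigma(z_k)=\sigma kT$. The state $z_0$ terminates with mean $0$. The bottom state $z_{K+1}$ terminates with mean $\sigma(K+1)T/\gamma$.

For each checkpoint $z_k$, $1\le k\le K$, the stop law $\nu_k^\sigma$ puts mass
$$\omega_k=\frac{kT/\gamma-(k-1)T}{D-(k-1)T}=O(1/H)$$
on the absorbing state of sign $\sigma$, and the rest on $z_{k-1}$. The checkpoint moves according to $\frac18\nu_k^++\frac18\nu_k^-$. With the remaining probability $3/4$, it enters the root of its own copy of the tree. Assign that root the values
$$v_\sigma=\tfrac43\sigma\{kT/\gamma-\tfrac14(1-\omega_k)(k-1)T\}=\sigma\{(k+\tfrac13)T+o(1)\}.$$
Then the Bellman equation holds at $z_k$, and (3) holds with $\theta=1/8$.

At an internal node, action $a$ leads to child $a$. Assign
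$$v_\sigma(\text{child }a)=\{v_\sigma(\text{node})+x_a^\sigma\}/\gamma.$$
Since $\Omega(x^\sigma)=0$, the Bellman equation holds at the node, and $\pi_\sigma$ is the $\sigma$-walk.

At a leaf, the assigned values have the form $v_\sigma/\gamma=h+\sigma g$, with $h=O(1)$ and $g=(k-1)T+Y+o(1)$. Make the leaf a chance state. It moves to the absorbing state with the sign of $h$ with probability $\omega=|h|/D$. It moves to $z_{k+1}$ with probability
$$p=\frac{g-(1-\omega)(k-1)T}{2T}=\frac{Y+o(1)}{2T},$$
and otherwise to $z_{k-1}$. By (15), $0\le p\le\min\{1-\omega,Y/T\}$.

These transitions do not depend on $\sigma$ and satisfy both Bellman equations. So the assigned values are the true ones. Moreover, under either $\pi_\sigma$, a walk from the root exits to $z_{k+1}$ with probability at most $\eta$.

**Step 3: Balance the flows.** Give each checkpoint $z_k$ one feeder that moves to it with probability $1$. Give $z_k$ and every node of its tree weight $\Lambda^{-k}$. Give the feeder weight $M\Lambda^{-k}$, where $M=S\Lambda^2$. The states $z_0,\top,\bot$ have weight $1$, and the bottom state has weight $\Lambda^{-K-1}$.

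The uncentered Q-values all have one sign, with magnitudes in $[V,3V]$ for $V=H(|r_0|-R)$. Measure flows in absolute value and in units of $V$. The feeder flow $J_k$ lies between $\frac12M\Lambda^{-k}$ and $3M\Lambda^{-k}$. The total flow through $z_k$, including its own emission, is $F_k\le N_k+6M\Lambda^{-k}$. Setting $F_0=F_{K+1}=0$, we have
$$N_k\le\eta F_{k-1}+F_{k+1}+3S(\Lambda^{-k+1}+\Lambda^{-k-1}).$$
The last term bounds what the two adjacent trees emit. Thus $\phi=\max_{1\le k\le K}\Lambda^kN_k$ satisfies
$$\phi\le\frac2\Lambda(\phi+6M)+\frac{6M}{\Lambda},\qquad\text{so}\qquad\phi\le\frac{18M}{\Lambda-2}\le\frac M{16}.$$
Hence $N_k\le\theta J_k$. The choice $t=\{\theta(N_k+J_k)-N_k\}/J_k\in[0,1]$ solves (4).

**Step 4: Conclude.** Call $z_k$, its feeder and its tree *block $k$*, and treat the bottom state as block $K+1$. In a split lift, a trajectory that leaves its initial block enters checkpoints only through stop copies. These lead only to lower blocks or absorbing states. Block $k$ is therefore reachable only from blocks of index at least $k-1$, whose total weight is $O(\Lambda^{-k})$. By (5), $C_{\rm all}=O(1)$.

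The two Q-functions differ by $2T$ at $z_1$, which has constant mass. The bottom mass is at most $\Lambda^{-K-1}$. Lemma 2 completes the proof. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 3 (Tests).** *Fix at most $5|\mathcal Q|^2|\mathcal L|^2$ bounded functions $Z$. With probability at least $1-\delta$, all of them satisfy the following.*

1. *$|\mathbb E_nZ^2-\mathbb EZ^2|\le\frac12\mathbb EZ^2+4\|Z\|_\infty^2\Delta^2$.*
2. *If $\mathbb EZ=0$, then $Z$ passes.*
3. *If $Z$ passes, then $|\mathbb EZ|\le c(\Delta\sqrt{\mathbb EZ^2}+\|Z\|_\infty\Delta^2)$.*

*Proof.* Bernstein's inequality and a union bound give
$$|\mathbb E_nX-\mathbb EX|\le2\Delta\sqrt{\mathbb EX^2}+2\|X\|_\infty\Delta^2$$
for every $X\in\{Z,Z^2\}$. For $X=Z^2$, use $\mathbb EZ^4\le\|Z\|_\infty^2\mathbb EZ^2$ and the AM–GM inequality to obtain part 1.

Part 1 implies $\mathbb EZ^2\le2\mathbb E_nZ^2+8\|Z\|_\infty^2\Delta^2$. Substituting this into the bound for $X=Z$ gives part 2, since $2\sqrt8+2<8$. Part 3 follows from the same bound and the other direction of part 1. ∎

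**Lemma 4 (Witnesses of curvature).** *Let $\Omega$ be a backup. In each case below, there are differentiability points $x^+,x^-$ with $\Omega(x^\pm)=0$ that have the stated property.*

1. *If $\Omega$ is not affine, then $\langle\nabla\Omega(x^+)-\nabla\Omega(x^-),x^+-x^-\rangle\ne0$.*
2. *If $\Omega$ is not convex, then $\langle\nabla\Omega(x^+),x^+-x^-\rangle<0$.*
3. *If $\Omega$ is not concave, then $\langle\nabla\Omega(x^-),x^+-x^-\rangle<0$.*

*Proof.* Suppose the expression in part 1 vanishes at all pairs of differentiability points. Fix a direction. By the theorems of Rademacher and Fubini, $\Omega$ is differentiable almost everywhere on almost every line in that direction. Its derivative along such a line takes a single value, so the Lipschitz function $\Omega$ is affine on the line. By continuity, it is affine on every line, and hence affine. Translating either point along $\mathbf 1$ preserves the expression and lets us impose $\Omega(x^\pm)=0$.

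For part 2, suppose $\Omega(y)\ge\Omega(x)+\langle\nabla\Omega(x),y-x\rangle$ for all differentiability points $x,y$. The supremum of the right side over $x$ is a convex Lipschitz function that equals $\Omega$ on a dense set, so $\Omega$ is convex. A nonconvex backup therefore violates this inequality at some such $x,y$. The violation is preserved when either point is translated along $\mathbf 1$. Normalize both points and take $(x^+,x^-)=(x,y)$.

Part 3 follows in the same way from the reverse inequality, with $(x^+,x^-)=(y,x)$. ∎
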